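\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{times}

\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\vep}{\varepsilon}
\newcommand{\naturals}{\mathbb{N}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cdim}{C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]

\title{On Thresholds for Generation in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Raman, and Tewari that the $(\vep_a,\vep_g)$-closure dimension characterizes uniform and non-uniform generatability in metric spaces. Both characterizations follow from one fact: an assignment of thresholds to hypotheses can be met by a generator exactly when, for every $n$, the hypotheses with threshold at most $n$ form a class of closure dimension less than $n$. The usual second stage of the proof, which combines a sequence of uniform generators into a non-uniform one, is not needed. We also shorten several of their counterexamples for generation in the limit. In particular, adding one hypothesis to a uniformly generatable class on the real line can destroy generatability in the limit at every scale.
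\end{abstract}

\section{Introduction}

A generative model should produce objects that are valid and that differ from its training data. Kleinberg and Mullainathan~\cite{KM} formalized this requirement as a variant of Gold's model of language identification~\cite{Gold}. An adversary lists members of a hidden set taken from a known class, and a generator must eventually answer with members that have not been listed. Li, Raman, and Tewari~\cite{metric} carried the model over to metric spaces. There an answer counts as new when it is more than $\vep_g$ away from the data, and the amount of data is measured by its $\vep_a$-covering number.

Their main result determines when a fixed amount of data suffices. A class is \emph{uniformly} generatable, with one threshold for all targets, exactly when its $(\vep_a,\vep_g)$-closure dimension is finite. It is \emph{non-uniformly} generatable, with a threshold for each target, exactly when it is a countable increasing union of classes of finite dimension. Their proof has two stages, of two lemmas each. The first stage settles the uniform case. The second takes a uniform generator for each class in the union, introduces a rule that selects one of them from the round number and their sample complexities, and verifies that the selected generator is eventually a suitable one.

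In this paper we fix the thresholds first and ask whether any generator meets them. This question can be answered one sample at a time. On a sample of covering number $n$, the generator must satisfy precisely the consistent hypotheses whose threshold is at most $n$. It can do so if and only if these hypotheses have a new point in common, which is what the closure dimension tests.

\subsection{Main Contributions}

\begin{itemize}
\item We prove both characterizations \cite[Theorems 3.1 and 3.3]{metric}, at full strength, from a single lemma (Lemma~\ref{lem:thresholds}). The whole proof is Appendix~\ref{app:main} and uses no outside result. It has one lower-bound argument and one generator. There is no family of auxiliary generators, no selection rule, and no comparison of covering numbers with round numbers.

\item The lemma gives more than the two characterizations: it identifies exactly which threshold functions are achievable.

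\item Independently of the above, we give one short diagonal argument for generation in the limit. It strengthens the failure of finite-union closure \cite[Theorem 3.5]{metric}. It also leads to short proofs of \cite[Examples 4.5 and 4.8]{metric}, which were obtained there from prime-power constructions and a three-condition lemma about infinite arrays.
\end{itemize}

\subsection{Related Work}

\paragraph{Uniform and Non-Uniform Generation}
For countable example spaces, the closure dimension and both characterizations are due to Li, Raman, and Tewari~\cite{lens}. Charikar and Pabbaraju~\cite{facets} showed independently that countable classes are non-uniformly generatable. The two basic moves in our lemma are taken from the uniform case in~\cite{lens,metric}: the generator answers from a closure, and the adversary reveals a finite cover of a closure. For the uniform theorem in isolation, our argument is therefore theirs in condensed form. The simplification is that the same two moves, applied to the right subclasses, already settle the non-uniform case.

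\paragraph{Prescribed Thresholds and Witnesses}
Two earlier arguments are close to ours in viewpoint. Charikar and Pabbaraju \cite[proof of Proposition 3.3]{pareto} determine the achievable generation times for the particular class $\{\mathbb Z\setminus\{i\}:i\in\mathbb Z\}$, using a generator that intersects the languages whose time has arrived. Li, Han, Jiang, and Gao \cite[Theorem 2.3]{witness} characterize generation in the limit over a countable space by assigning each language a finite witness and intersecting the consistent languages whose witness has appeared. Lemma~\ref{lem:thresholds} applies this viewpoint to covering-number thresholds for arbitrary classes.

\paragraph{Unions of Generatable Classes}
In a countable space, finite unions of uniformly generatable classes are generatable in the limit~\cite{lens}. Hanneke, Karbasi, Mehrotra, and Velegkas~\cite{union} showed that this can fail when one of the classes is only non-uniformly generatable. Our diagonal argument adapts the proof of \cite[Theorem 3.5]{metric}, in which the adversary avoids all earlier outputs while remaining consistent with two targets.

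\section{Preliminaries}

\subsection{Example Space and Hypothesis Class}

Let $(\Xcal,\rho)$ be a nonempty metric space, let $\Hcal\subseteq\{0,1\}^{\Xcal}$, and fix $\vep_a,\vep_g>0$. Write $\naturals=\{1,2,\dots\}$, $\supp(h)=\{x:h(x)=1\}$, and
\[
B(A,\vep)=\Bigl\{y\in\Xcal:\inf_{x\in A}\rho(x,y)\le\vep\Bigr\}.
\]
A \emph{sample} $S$ is a nonempty finite sequence in $\Xcal$. In set operations it stands for the set of its entries. Its covering number $N(S)\in\naturals$ is the least number of closed $\vep_a$-balls, with centers in $\Xcal$, that cover it. The \emph{version space} of $S$ and, when this is nonempty, the \emph{closure} of $S$ are
\[
\Hcal(S)=\{h\in\Hcal:S\subseteq\supp(h)\},
\qquad
\langle S\rangle_{\Hcal}=\bigcap_{h\in\Hcal(S)}\supp(h).
\]

\begin{definition}[$r$-Uniformly Unbounded Support \cite{metric}]
A class is \emph{$r$-UUS} if its supports are nonempty and, whenever a sequence $(x_i)_{i\ge1}$ in a support $\supp(h)$ satisfies $\supp(h)\subseteq B(\{x_i:i\ge1\},r)$, the $r$-covering numbers of its prefixes tend to infinity.
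\end{definition}

In~\cite{metric} it is assumed throughout that $\Xcal$ is separable and that $\Hcal$ is $r$-UUS for some $r\ge\max\{\vep_a,\vep_g\}$. The characterizations need neither assumption, so we state them without these. All our examples satisfy both.

\subsection{Generatability}

A \emph{generator} is a map $\Gcal$ from finite sequences in $\Xcal$ to $\Xcal$. It is \emph{correct for $h$ on $S$} if $\Gcal(S)\in\supp(h)\setminus B(S,\vep_g)$.

\begin{definition}[Generatability in the Limit \cite{metric}]
Call a sequence $(x_i)_{i\ge1}$ in $\supp(h)$ \emph{admissible} for $h$ if $\supp(h)\subseteq B(\{x_i:i\ge1\},\vep_a)$. The class $\Hcal$ is \emph{$(\vep_a,\vep_g)$-generatable in the limit} if some generator is correct, for every $h\in\Hcal$, on all sufficiently long prefixes of each sequence admissible for $h$.
\end{definition}

\begin{definition}[Uniform and Non-Uniform Generatability \cite{metric}]\label{def:gen}
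A generator \emph{meets} a threshold function $d:\Hcal\to\naturals$ if, for every $h\in\Hcal$, every sequence $(x_i)_{i\ge1}$ in $\supp(h)$, and every $t$ with $N(x_{1:t})\ge d(h)$, it is correct for $h$ on $x_{1:s}$ for all $s\ge t$. The class $\Hcal$ is \emph{$(\vep_a,\vep_g)$-non-uniformly generatable} if some generator meets some $d$. It is \emph{$(\vep_a,\vep_g)$-uniformly generatable} if $d$ can be taken constant.
\end{definition}

Extending a sample cannot decrease $N$, and any sample extends to an infinite sequence by repeating an entry. Hence $\Gcal$ meets $d$ if and only if, for every sample $S$,
\begin{equation}\label{eq:meets}
\Gcal(S)\in\supp(h)\setminus B(S,\vep_g)
\qquad\text{for all }h\in\Hcal(S)\text{ with }d(h)\le N(S).
\end{equation}

\section{Characterizations of Generatability}\label{sec:char}

This section states the threshold lemma, the two characterizations, and the result on unions. The proofs are in Appendix~\ref{app:char}.

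\begin{definition}[$(\vep_a,\vep_g)$-Closure Dimension \cite{metric}]\label{def:dim}
The dimension $\Cdim(\Hcal)=\Cdim_{\vep_a,\vep_g}(\Hcal)$ is the supremum of $N(S)$ over all samples $S$ with $\Hcal(S)\ne\emptyset$ for which some finite set $F$ satisfies
\[
F\subseteq\langle S\rangle_{\Hcal}\subseteq B(F,\vep_g).
\]
It is $0$ if there is no such sample. In particular, $\Cdim(\emptyset)=0$.
\end{definition}

\begin{lemma}[Achievable Thresholds]\label{lem:thresholds}
Let $d:\Hcal\to\naturals$, and put $\Hcal^{\le n}=\{h\in\Hcal:d(h)\le n\}$. Some generator meets $d$ if and only if
\[
\Cdim(\Hcal^{\le n})<n\qquad\text{for every }n\in\naturals.
\]
\end{lemma}

Constant threshold functions give the first characterization, and arbitrary ones give the second.

\begin{theorem}[Characterization of Uniform Generatability {\cite[Theorem 3.1]{metric}}]\label{thm:unif}
A class $\Hcal$ is $(\vep_a,\vep_g)$-uniformly generatable if and only if $\Cdim(\Hcal)<\infty$.
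\end{theorem}

\begin{theorem}[Characterization of Non-Uniform Generatability {\cite[Theorem 3.3]{metric}}]\label{thm:nonunif}
A class $\Hcal$ is $(\vep_a,\vep_g)$-non-uniformly generatable if and only if it is the union of classes $\Hcal_1\subseteq\Hcal_2\subseteq\cdots$ with $\Cdim(\Hcal_m)<\infty$ for every $m$.
\end{theorem}

We turn next to finite unions. The following theorem strengthens \cite[Theorem 3.5]{metric} in two ways: the classes do not depend on the scales, and one of them is a singleton.

\begin{theorem}[Failure of Finite-Union Closure]\label{thm:union}
On $\mathbb R$, let $\Hcal_1=\{h:\mathbb Z\subseteq\supp(h)\}$, and let $\Hcal_2$ consist of the hypothesis with support $\mathbb R\setminus\mathbb Z$. For all $r,\vep_a,\vep_g>0$, both classes are $r$-UUS and $(\vep_a,\vep_g)$-uniformly generatable, but $\Hcal_1\cup\Hcal_2$ is not $(\vep_a,\vep_g)$-generatable in the limit.
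\end{theorem}

\section{Properties of Generatability}\label{sec:prop}

In Theorem~\ref{thm:union} the adversary can cover the integers without ever showing one. If we open a gap around these points, the adversary can do so only when its scale reaches across the gap. This gives a sharp transition. The case $\alpha=1$ below contains \cite[Example 4.5]{metric}.

\begin{example}\label{eg:line}
For every $\alpha>0$ there is a class on $\mathbb R$, $r$-UUS for all $r>0$, that is $(\vep_a,\vep_g)$-generatable in the limit if and only if $\vep_a<\alpha$.
\end{example}

In $\ell^2$ a transition can occur at the generator's scale as well. To obtain both transitions at once, we place one class for each in disjoint parts of the space. This recovers \cite[Example 4.8]{metric}.

\begin{example}\label{eg:hilbert}
For all $0<\alpha,\beta\le r$ there is an $r$-UUS class on $\ell^2$ that, for $0<\vep_a,\vep_g\le r$, is $(\vep_a,\vep_g)$-generatable in the limit if and only if $\vep_a<\alpha$ and $\vep_g<\beta$.
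\end{example}

Appendix~\ref{app:examples} contains both constructions. We do not revisit the other results of \cite[Section 4]{metric}.

\section{Discussion}

Once thresholds are fixed, the requirements on different samples are independent of one another, so uniform and non-uniform generation can be treated together. This does not apply directly to generation in the limit, where the time of success depends on the whole sequence. In countable spaces, finite witnesses play the role of thresholds~\cite{witness}. A metric adversary may cover a support without showing any designated point, and it would be interesting to find the right notion of witness in that setting.

\appendix

\section{Proofs in Section~\ref{sec:char}}\label{app:char}

\subsection{Proofs for Uniform and Non-Uniform Generation}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:thresholds}]
\emph{Necessity.} Let $\Gcal$ meet $d$, and suppose that $\Cdim(\Hcal^{\le n})\ge n$. Take $S$ and $F$ as in Definition~\ref{def:dim} for $\Hcal^{\le n}$, with $N(S)\ge n$, and let $T$ be $S$ followed by the points of $F$. Each $h$ in the nonempty class $\Hcal^{\le n}(S)$ has $T\subseteq\supp(h)$ and $d(h)\le n\le N(T)$. Applying \eqref{eq:meets} at $T$ to all these $h$ gives the contradiction
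\[
\Gcal(T)\in\langle S\rangle_{\Hcal^{\le n}}\setminus B(F,\vep_g)=\emptyset.
\]

\emph{Sufficiency.} Given a sample $S$, put $n=N(S)$. The hypotheses that occur in \eqref{eq:meets} are exactly those of $\Hcal^{\le n}(S)$. If there are none, any output will do. Otherwise \eqref{eq:meets} holds for any choice of
\[
\Gcal(S)\in\langle S\rangle_{\Hcal^{\le n}}\setminus B(S,\vep_g).
\]
If this set were empty, taking $F=S$ in Definition~\ref{def:dim} would give $\Cdim(\Hcal^{\le n})\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
If $d$ is constant with value $k$, then $\Hcal^{\le n}$ is empty for $n<k$ and equals $\Hcal$ for $n\ge k$. By Lemma~\ref{lem:thresholds}, some generator meets $d$ if and only if $\Cdim(\Hcal)<k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonunif}]
If a generator meets some $d$, the classes $\Hcal^{\le n}$ form the required chain by Lemma~\ref{lem:thresholds}. Conversely, given the chain, set
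\[
d(h)=\min\{m+\Cdim(\Hcal_m):h\in\Hcal_m\}.
\]
Then $\Hcal^{\le n}$ is the union of the finitely many $\Hcal_m$ with $m+\Cdim(\Hcal_m)\le n$. These are nested, so $\Hcal^{\le n}$ is empty or is one of them. Hence $\Cdim(\Hcal^{\le n})<n$, and Lemma~\ref{lem:thresholds} gives a generator that meets~$d$.
\end{proof}

\subsection{Proofs for Generation in the Limit}

For disjoint unbounded sets $A,U\subseteq\mathbb R$ with $U$ open, let $\Hcal_{A,U}$ be the class whose supports are $U$ and the sets $A\cup E$ with $E\subseteq U$. In the next lemma, $\Xcal$ may be $\mathbb R$ or any metric space that contains $\mathbb R$ isometrically.

\begin{lemma}\label{lem:diag}
The class $\Hcal_{A,U}$ is $r$-UUS for every $r>0$. If $A\subseteq B(U,\vep_a)$, it is not $(\vep_a,\vep_g)$-generatable in the limit for any $\vep_g>0$.
\end{lemma}

\begin{proof}
Every support is unbounded, and hence so is any sequence that covers it at radius $r$. Such a sequence contains arbitrarily many points at pairwise distances greater than $2r$. A ball of radius $r$ contains at most one of them, which gives $r$-UUS.

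Now let $A\subseteq B(U,\vep_a)$, and suppose that $\Gcal$ generates in the limit. List as $I_1,I_2,\dots$ the nonempty open intervals with rational endpoints that lie in $U$. Recursively choose $x_n\in I_n$ different from $\Gcal(x_{1:t})$ for all $t<n$. The set $E=\{x_n:n\ge1\}$ is dense in $U$, so $B(E,\vep_a)=B(U,\vep_a)\supseteq A\cup U$. Thus the sequence is admissible for both of the supports $U$ and $A\cup E$. For large $t$, the output $\Gcal(x_{1:t})$ lies in their intersection $E$ and differs from $x_1,\dots,x_t$. It therefore equals some $x_n$ with $n>t$, contrary to the choice of $x_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:union}]
A generator that outputs a point of $\mathbb Z$ more than $\vep_g$ away from the sample is always correct for $\Hcal_1$. The same holds for $\Hcal_2$ with $\mathbb R\setminus\mathbb Z$ in place of $\mathbb Z$. The other claims follow from Lemma~\ref{lem:diag}, since $\Hcal_1\cup\Hcal_2=\Hcal_{\mathbb Z,\,\mathbb R\setminus\mathbb Z}$ and $B(\mathbb R\setminus\mathbb Z,\vep_a)=\mathbb R$.
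\end{proof}

\section{Constructing Examples in Section~\ref{sec:prop}}\label{app:examples}

\subsection{Proof of Example~\ref{eg:line}}

\begin{proof}
Take $\Hcal_{A,U}$ with $A=4\alpha\mathbb Z$ and $U=\mathbb R\setminus B(A,\alpha)$. Every $a\in A$ has $\inf_{u\in U}|a-u|=\alpha$. If $\vep_a\ge\alpha$, then $A\subseteq B(U,\vep_a)$ and Lemma~\ref{lem:diag} applies.

Let $\vep_a<\alpha$. Output a point more than $\vep_g$ away from the sample, taken from $A$ if the sample meets $A$ and from $U$ otherwise. This is always correct for the support $U$. A sequence admissible for a support $A\cup E$ cannot stay inside $U$, since it must cover $A$. It therefore meets $A$, and from then on the generator is correct.
\end{proof}

\subsection{Proof of Example~\ref{eg:hilbert}}

\begin{proof}
Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Let $\Hcal'$ be the class of Example~\ref{eg:line}, placed on the line $\{te_1+e_2:t\in\mathbb R\}$. For $k\ge3$ put $g_k=\beta e_k$ and $u_k=3re_k$, and let $\Hcal''$ have the supports
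\[
\{0\}\cup\{g_k:k\ge3\}\cup\{u_k:k\in I\},
\qquad I\subseteq\{3,4,\dots\}\text{ infinite}.
\]
We take $\Hcal=\Hcal'\cup\Hcal''$. The class $\Hcal'$ is $r$-UUS by Lemma~\ref{lem:diag}. In a support of $\Hcal''$, each $u_k$ is at distance at least $2r$ from every other point. A sequence in that support that covers it at radius $r$ must therefore contain every $u_k$ with $k\in I$. These points are pairwise more than $2r$ apart, so $\Hcal''$ is also $r$-UUS.

\emph{Case 1: $\vep_a<\alpha$ and $\vep_g<\beta$.} The supports of $\Hcal''$ miss the line, so the first example shows which class contains the target. For $\Hcal'$, use the generator of Example~\ref{eg:line}. For $\Hcal''$, output a point $g_k$ orthogonal to the whole sample. Its distance from each observation is at least $\beta>\vep_g$.

\emph{Case 2: $\vep_a\ge\alpha$.} By Lemma~\ref{lem:diag}, the subclass $\Hcal'$ is not generatable in the limit.

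\emph{Case 3: $\vep_g\ge\beta$.} Given a generator, present $0,g_3,u_{k_3},g_4,u_{k_4},\dots$, choosing $3\le k_3<k_4<\cdots$ so that each $u_{k_n}$ differs from all outputs made before it is shown. This sequence lists a support of $\Hcal''$, so it is admissible. Every $g_k$ is within $\vep_g$ of the first observation. A correct output would thus have to be some $u_{k_n}$ not yet shown, and the construction excludes this. The generator fails in every round.
\end{proof}

\end{document}
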